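\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\Rot}{\mathbf{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Nul}{\mathcal{N}}

\title{Base parameters of parallel--serial hydraulic manipulators and their identifiability from a generic constant-speed stroke}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the dynamics model of a parallel--serial hydraulic manipulator can be recovered from the cylinder pressures when no piston accelerates. The manipulator may have any number of revolute and prismatic segments, and its cylinders have mass. The geometry is assumed to be known and non-degenerate, the pins frictionless and the measurements exact. The friction in each cylinder is an arbitrary unknown function of the piston velocity. It is proved that one contact-free stroke, with all pistons at constant non-zero speeds, determines every base inertial parameter, provided that a list of five explicit instants per revolute segment contains no repetition. If all hinges are parallel, this holds at every speed along the chosen path. Otherwise, at most four speeds are excluded for each change of hinge direction. The proof continues the force record analytically around the dead centres of the cylinder loops. It also gives the number of base parameters in closed form and shows that equivalent link masses cannot replace the cylinders exactly. Under the usual operating assumptions of virtual decomposition control (VDC), and with monotone, linearly parametrised friction, one such stroke in a periodic reference makes the adaptive estimates of the base parameters converge.
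\end{abstract}

\section{Introduction}

The boom of a crane or an excavator is turned by a cylinder that forms a triangle with two links. Petrovi\'c and Mattila \cite{petrovic} gave a compact Newton--Euler (N--E) model for chains of such triangles and telescopes, with the cylinder masses retained, and built a virtual decomposition control (VDC) law \cite{zhu} on it. Forward dynamics \cite{paz} and the recovery of joint wrenches in closed chains \cite{dastranj} have been treated since.

These computations need the inertial parameters. The actuator forces are linear in them \cite{atkeson}, but depend only on certain combinations, called base parameters. Mayeda, Yoshida and Osuka \cite{mayeda} counted the base parameters of serial revolute arms with parallel or perpendicular axes. Symbolic procedures handle a given closed-loop mechanism \cite{khalil}, \cite{kawasaki}, and a provably correct recursive algorithm covers trees and some simple loops \cite{wensing}. All these results describe what can be learnt from the totality of motions.

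Whether one particular motion reveals the base parameters is a separate question. It is usually settled numerically, by optimising a trajectory for the robot at hand \cite{gautier}, \cite{swevers}, or by combining many tests that move one or two joints each \cite{oaki}. Identification experiments on hydraulic arms are reported in \cite{tafazoli} and \cite{hulttinen}. In adaptive control \cite{slotine}, parameter convergence is proved under the hypothesis that the reference is persistently exciting \cite{loria}, and checking that hypothesis is left to the user.

The simplest motion of a hydraulic machine is a stroke at constant piston speeds. It needs no measured acceleration, and velocity-dependent friction stays constant during it, whatever the friction law. On ordinary arms, constant-velocity tests are used to \emph{remove} inertia from the measurement \cite{dimauro}. A cylinder triangle, however, turns a constant piston speed into a varying joint speed. It appears not to have been asked how much of the model this exposes.

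\textit{This paper shows that, under an explicit genericity condition, one constant-speed stroke exposes the whole model.} For frictionless pins and the non-degenerate geometries of Assumption \ref{ass: geometry}, three results are obtained: \textbf{1)} a criterion for such a stroke to determine all base parameters, \textbf{2)} the exact number of base parameters, \textbf{3)} a condition for parameter convergence in adaptive VDC that can be checked by hand.

\textbf{1)} Extend the stroke to all real times. For each triangle, list the four instants at which it would be flat and the instant at which its cylinder would have zero length. If all these instants differ, the stroke determines every base parameter, apart from at most four speeds along the path for each change of hinge direction (Theorem \ref{thm: stroke}). A planar manipulator has no excluded speeds. The condition on the instants involves only the triangle lengths and the piston motions, and the number of segments is arbitrary.

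\textbf{2)} A revolute segment has three moving bodies, and hence 30 inertial parameters. Theorem \ref{thm: count} shows that it adds exactly 16 base parameters, or 8 as long as all hinges up to it are parallel, or 4 if it is the first segment and its hinge is vertical. This extends the count in \cite{mayeda} to cylinders with mass, for arbitrary axis directions.

\textbf{3)} Suppose that the pressures and strokes stay within their limits, as in \cite{petrovic}, and that the friction is monotone and linearly parametrised. Then a periodic reference that contains one stroke as in 1) makes the base parameter estimates converge (Theorem \ref{thm: adaptive}).

The proof rests on one observation. Along a stroke, the forces are algebraic functions of time. Continuing them around an instant at which one triangle is flat mirrors that triangle and leaves the others unchanged. One record therefore determines the records of all $2^n$ assembly modes of a manipulator with $n$ triangles, and their singularities separate the parameters. Complex configuration curves have been used before to study the balancing of linkages \cite{gosselin}. Working from the tip to the base is a familiar device in identification, see \cite{ma}.

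Section \ref{sec: foundations} fixes the model and the notion of excitation. Section \ref{sec: dynamics} states the main results. Sections \ref{sec: control} and \ref{sec: convergence} treat adaptive control. Section \ref{sec: test} summarises the test, and Section \ref{sec: examples} gives examples. Sections \ref{sec: discussion} and \ref{sec: conclusions} discuss the scope and conclude. The longer proofs are collected in the appendices.

\section{Mathematical foundations and identification preliminaries}
\label{sec: foundations}

\subsection{Inverse dynamics and base parameters}

As in \cite{petrovic}, the manipulator has a fixed base and $n$ structures in series. Each structure consists of a revolute segment, possibly followed by a prismatic segment.

Revolute segment $j$ is mounted on a \emph{parent}, which is the base or the last link of the preceding structure. Its moving bodies are a \emph{boom}, a cylinder \emph{barrel} and a \emph{rod}. The boom is hinged to the parent at $O_j$, the barrel is pinned to the parent at $P_j$, and the rod is pinned to the boom at $Q_j$. The three axes are parallel to a unit vector $\bv z_j$, normal to the triangle $O_jP_jQ_j$. A prismatic segment moves a \emph{slider} along a unit vector $\bv u_j$ fixed in the boom. Different hinges may have any relative position.

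Let $n_t$ be the number of prismatic segments, and let $\bv x\in\mathbb R^N$, $N=n+n_t$, list the piston positions from the base to the tip. It ranges over an open box on which no triangle is flat. The vector $\bv\theta$ collects the ten mass moments of order at most two of every moving body.

\begin{assumption}
\label{ass: model}
The geometry and the gravity vector $\bv g\neq\bv 0$ are known. The pins are frictionless, and there is no contact with the surroundings. The friction force $f_{fi}$ in cylinder $i$ depends only on $\dot x_i$.
\end{assumption}

By d'Alembert's principle, the actuator forces computed by the N--E recursion of \cite{petrovic} are
\begin{equation}
f_i=\int(\ddot{\bv r}-\bv g)\cdot\frac{\partial\bv r}{\partial x_i}\,\mathrm dm,
\qquad\text{that is,}\qquad
\bv f=\Y(\bv x,\dot{\bv x},\ddot{\bv x})\,\bv\theta ,
\label{eqn: dalembert}
\end{equation}
where $\bv r$ runs over the points of all moving bodies. Differences of parameter vectors will be needed, so $\mathrm dm$ may be a signed distribution and $\bv\theta$ is an arbitrary real vector. The chamber pressures give the force
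\begin{equation}
f_{pi}=f_i+f_{fi}(\dot x_i).
\label{eqn: measured}
\end{equation}

\begin{defn}
Let $\Nul$ be the space of all $\bv\theta$ for which $\Y\bv\theta$ vanishes on every motion. The base parameters are the coordinates of $\bv\theta$ modulo $\Nul$.
\end{defn}

\subsection{Strokes and excitation}

\begin{defn}
\label{def: exciting}
A stroke is a motion $\bv x(t)=\bv x^0+t\bv v$ on a time interval of positive length, with all $v_i\neq0$. It is exciting if every $\bv\theta$ for which $\Y(\bv x(t),\bv v,\bv 0)\bv\theta$ is constant on that interval belongs to $\Nul$.
\end{defn}

By Eq.~\eqref{eqn: measured}, two manipulators with the same geometry that give the same pressure forces along an exciting stroke have the same base parameters, even if their friction laws differ. Their friction forces at the speeds $v_i$ then agree as well.

\section{Kinematics and dynamics along a stroke}
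\label{sec: dynamics}

\subsection{Loop-closure functions}

Let $a_j=|O_jP_j|$ and $b_j=|O_jQ_j|$, denoted by $L_j$ and $L_{j1}$ in \cite{petrovic}. The cylinder length $\ell_j=|P_jQ_j|$ is the piston position plus a known constant. Throughout, opposite directions count as parallel.

\begin{assumption}
\label{ass: geometry}
For every $j$:
\begin{itemize}
\item[a)] $a_j\neq b_j$;
\item[b)] $\bv u_j$, if it exists, is not parallel to $\bv z_j$;
\item[c)] if $\bv z_j$ is parallel to $\bv z_{j-1}$ and structure $j-1$ has no prismatic segment, then neither $O_j$ nor $P_j$ lies on hinge axis $j-1$.
\end{itemize}
\end{assumption}

The index $j$ is dropped when only one segment is considered. The \emph{parent frame} has its first axis pointing from $P$ to $O$ and its third axis along $\bv z$. Let $q\in(-\pi,0)$ and $\phi$ be the angles of $OQ$ and $PQ$ in this frame, and put
\[
c=\cos q,\qquad y=\sin q,\qquad \Sigma=a^2+b^2,\qquad \Delta=a^2-b^2 .
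\]
With a subscript $q$ denoting a derivative, closure of the triangle gives
\begin{equation}
c=\frac{\ell^2-\Sigma}{2ab},\quad
\cos\phi=\frac{a+bc}{\ell}=\frac{\ell^2+\Delta}{2a\ell},\quad
\sin\phi=\frac{by}{\ell},\quad
\ell_q=-\frac{aby}{\ell},\quad
\phi_q=\frac{\ell^2-\Delta}{2\ell^2}.
\label{eqn: closure}
\end{equation}

\subsection{Critical times}

Along a stroke, $\ell_j(t)$ is affine and non-constant. It is extended to all real $t$, negative lengths included.

\begin{defn}
\label{def: resonance}
The dead-centre times of segment $j$ are the four solutions of $\ell_j(t)=\pm a_j\pm b_j$. Its zero-length time is the solution of $\ell_j(t)=0$. A stroke is non-resonant if these $5n$ critical times are distinct.
\end{defn}

The manipulator never visits the corresponding configurations. Non-resonance depends only on the line traced by $\bv x$, and not on the speed along it. For a given $\bv v$, the resonant points $\bv x^0$ lie on finitely many hyperplanes.

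\subsection{Force of the last revolute segment}

Vectors normal to $\bv z$ are called plane vectors, and $\Rot_\psi$ is the rotation about $\bv z$ through $\psi$. Write $\bv\xi\wedge\bv\eta=\bv z\cdot(\bv\xi\times\bv\eta)$ and, for a plane vector, $\bv\xi^{[2]}=(\xi_1^2-\xi_2^2,\,2\xi_1\xi_2)$. Time derivatives are taken in the world frame and then expressed in the parent frame. Let $\bv\omega$ be the angular velocity of the parent, let $\bv\varrho_Q=\bv r_Q-\bv r_O$, and put $\bv A_S=\ddot{\bv r}_S-\bv g$ for a point $S$.

\begin{lem}
\label{lem: torque}
Suppose that the last segment is revolute, with actuator force $f$. There are scalars $J,I$ and plane vectors $\bv w,\bv h,\bv p,\bv d,\bv h',\bv p',\bv d'$, together forming 16 independent linear functions of $\bv\theta$, such that on every motion
\begin{equation}
\ell_q f=J(\ddot q+\bv z\cdot\dot{\bv\omega})+I\phi_q(\ddot\phi+\bv z\cdot\dot{\bv\omega})
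+\bv\varrho_Q\wedge\frac{\mathrm d^2}{\mathrm dt^2}(\Rot_\phi\bv w)+\phi_q\Rot_\phi\bv w\wedge\bv A_Q+\tau ,
\label{eqn: torque}
\end{equation}
where
\begin{equation}
\begin{aligned}
\tau={}&\Rot_q\bv h\wedge\bv A_O+\Rot_q\bv p\wedge\ddot{\bv z}+\Rot_{2q}\bv d\wedge\dot{\bv z}^{[2]}\\
&+\phi_q\left(\Rot_\phi\bv h'\wedge\bv A_P+\Rot_\phi\bv p'\wedge\ddot{\bv z}+\Rot_{2\phi}\bv d'\wedge\dot{\bv z}^{[2]}\right).
\end{aligned}
\label{eqn: tau}
\end{equation}
Here $I$ is the sum of the moments of inertia of the barrel and the rod about their own pins.
\end{lem}

Appendix \ref{app: torque} derives these expressions.

\subsection{Identifiability and the number of base parameters}

Let $n_c$ be the number of indices $j\geqslant2$ for which $\bv z_j$ is not parallel to $\bv z_{j-1}$. A planar manipulator has $n_c=0$.

\begin{thm}
\label{thm: stroke}
Let Assumptions \ref{ass: model} and \ref{ass: geometry} hold, and let $\bv x^0+t\bv v$ be a non-resonant stroke. There is a set $E$ of at most $4n_c$ positive numbers, independent of the inertial parameters, such that the following hold for every $\lambda\neq0$ with $|\lambda|\notin E$.
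\begin{itemize}
\item[a)] The stroke $\bv x^0+t\lambda\bv v$ is exciting.
\item[b)] For almost every choice of 17 instants of that stroke, the pressure forces at those instants determine the base parameters. If $n_c=0$, then 9 instants suffice.
\end{itemize}
\end{thm}

\begin{corollary}
\label{cor: two speeds}
Under the same assumptions, any two strokes along one non-resonant line with different values of $|\lambda|$ determine the base parameters.
\end{corollary}

Indeed, at each point of the line, $\Y(\bv x,\lambda\bv v,\bv 0)\bv\theta$ is affine in $\lambda^2$, and it is analytic along the line. If it is constant along the line for two values of $\lambda^2$, it is constant for every value, including one with $|\lambda|\notin E$.

For the count, let $n_0$ be the largest index such that $\bv z_1,\dots,\bv z_{n_0}$ are parallel. Let $n_{t0}$ be the number of prismatic segments in the first $n_0$ structures. Put $\delta=1$ if $\bv z_1$ is parallel to $\bv g$, and $\delta=0$ otherwise.

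\begin{thm}
\label{thm: count}
Under Assumptions \ref{ass: model} and \ref{ass: geometry}, the number of base parameters is
\begin{equation}
16n-8n_0-4\delta+4n_t-n_{t0}.
\label{eqn: count}
\end{equation}
Moreover, the quantity $I$ of every revolute segment vanishes on $\Nul$. Hence, if $I>0$ for some segment, no choice of boom and slider parameters reproduces the actuator forces with massless barrels and rods.
\end{thm}

Theorems \ref{thm: stroke} and \ref{thm: count} are proved in Appendices \ref{app: stroke} and \ref{app: count}.

\section{Forming the adaptive control action}
\label{sec: control}

Write Eq.~\eqref{eqn: dalembert} as $\bv f=\mathbf H(\bv x)\ddot{\bv x}+\mathbf C(\bv x,\dot{\bv x})\dot{\bv x}+\bv G(\bv x)$. Here $\mathbf C$ is any smooth choice that is linear in $\bv\theta$ and makes $\dot{\mathbf H}-2\mathbf C$ skew-symmetric. For a reference $\bv x_d$, the required velocity and its error are
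\[
\dot{\bv x}_r=\dot{\bv x}_d+\mathbf\Lambda(\bv x_d-\bv x),\qquad \bv s=\dot{\bv x}_r-\dot{\bv x},
\]
with $\mathbf\Lambda$ diagonal and positive. Define $\Y_r$ by $\Y_r\bv\theta=\mathbf H\ddot{\bv x}_r+\mathbf C\dot{\bv x}_r+\bv G$. For control purposes, the friction is taken to be $\bv f_f(\dot{\bv x})=\Y_f(\dot{\bv x})\bv\vartheta$, with $\Y_f$ known and $\bv\vartheta$ unknown.

The required piston force of \cite{petrovic}, with the standard adaptation of \cite{slotine} and \cite{zhu} added, is
\begin{equation}
\bv f_{pr}=\Y_r\hat{\bv\theta}+\Y_f(\dot{\bv x}_r)\hat{\bv\vartheta}+\mathbf K(\bv x)\bv s,\qquad
\dot{\hat{\bv\theta}}=\mathbf\Gamma\Y_r^T\bv s,\qquad
\dot{\hat{\bv\vartheta}}=\mathbf\Gamma_f\Y_f(\dot{\bv x}_r)^T\bv s .
\label{eqn: control}
\end{equation}
The constant matrices $\mathbf\Gamma$ and $\mathbf\Gamma_f$ are symmetric and positive definite. The smooth positive-definite matrix $\mathbf K$ represents the body gains of VDC in piston coordinates.

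The valve law of \cite{petrovic} is kept. With $\tilde{\bv f}=\bv f_{pr}-\bv f_p$, it imposes
\begin{equation}
\dot{\tilde f}_i=-\beta\,(k_{xi}s_i+k_{fi}\tilde f_i),
\label{eqn: valve}
\end{equation}
where $\beta$ is the bulk modulus and $k_{xi},k_{fi}>0$.

\section{Convergence analysis}
\label{sec: convergence}

\begin{assumption}
\label{ass: control}
The true matrix $\mathbf H$ is positive definite, $\Y_f$ is continuously differentiable, and each true $f_{fi}$ is non-decreasing. The closed-loop motion exists for all $t\geqslant0$ and stays in a compact subset of the box. The pistons avoid the cylinder ends, the chamber pressures stay strictly between the return and supply pressures, and the valves do not saturate, so that Eq.~\eqref{eqn: valve} holds.
\end{assumption}

\begin{thm}
\label{thm: adaptive}
Let Assumptions \ref{ass: model}--\ref{ass: control} hold. Let $\bv x_d$ be periodic and of class $C^3$, and let it coincide on some interval with a stroke covered by Theorem \ref{thm: stroke}. Then $\bv x_d-\bv x\to\bv 0$, $\dot{\bv x}_d-\dot{\bv x}\to\bv 0$, and the base parameters of $\hat{\bv\theta}$ converge to those of $\bv\theta$.
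\end{thm}

No excitation of the friction parameters is required. The proof is in Appendix \ref{app: adaptive}.

\section{Systematic formulation of the test}
\label{sec: test}

First, a starting point and non-zero piston speeds are chosen, and the $5n$ critical times are listed. If two of them coincide, the starting position of one of the pistons concerned is shifted.

Next, the stroke is run, and positions and pressures are recorded at instants $t_l$ while the speeds are constant. If $n_c>0$, the return along the same line can be run at a different speed. By Corollary \ref{cor: two speeds}, the set $E$ then need not be computed.

Finally, the linear system
\begin{equation}
\bv f_p(t_l)=\Y(\bv x(t_l),\bv v,\bv 0)\,\bv\theta+\bv f_f
\label{eqn: linear system}
\end{equation}
is solved for $\bv\theta$ and for one constant vector $\bv f_f$ per stroke, with $\bv v$ the velocity actually used. For exact data and enough generic instants, all solutions give the same inverse dynamics on every motion.

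\section{Analytical examples}
\label{sec: examples}

Consider a lift--tilt crane in a vertical plane that satisfies Assumption \ref{ass: geometry}c. Take the illustrative lengths $a_1=1.10$, $b_1=0.35$, $a_2=1.05$ and $b_2=0.30$, in metres, and the stroke
\[
\ell_1=0.90+0.10\,t,\qquad \ell_2=1.25-0.10\,t,\qquad 0\leqslant t\leqslant4\ \mathrm s .
\]
The critical times in Table \ref{tab: times} are distinct. This stroke therefore determines all 16 base parameters and both friction forces.

\begin{table}[h]
\centering
\caption{Critical times of the example, in seconds.}
\label{tab: times}
\begin{tabular}{lccccc}
\toprule
Cylinder length & $a+b$ & $a-b$ & $0$ & $b-a$ & $-a-b$\\
\midrule
Lift & $5.5$ & $-1.5$ & $-9$ & $-16.5$ & $-23.5$\\
Tilt & $-1$ & $5$ & $12.5$ & $20$ & $26$\\
\bottomrule
\end{tabular}
\end{table}

The next five examples show how excitation can fail when the setting is changed. In each, the parameters not mentioned are zero.

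\begin{itemize}
\item[a)] \emph{Constant joint speeds.} The moment of inertia $J$ of the first boom contributes only the hinge torque $J\ddot q_1$. A motion at constant joint speeds therefore never determines it.
\item[b)] \emph{Resonance.} Take two equal triangles with $\bv z_2=-\bv z_1$ and $\ell_1(t)=\ell_2(t)$. The moment of inertia of the second boom has the Lagrangian $\frac12J(\dot q_1-\dot q_2)^2$, which gives no force along this stroke.
\item[c)] \emph{Equal mounting lengths.} Let $n=1$ and $a=b$, and let $\bv g=(g,0,0)$ in the parent frame. For $\bv h'=(1,0)$, the potential energy is $-g\cos\phi=-g\ell/(2a)$. The force is a non-zero constant, which one stroke cannot distinguish from friction.
\item[d)] \emph{A slider moving along its hinge.} Let $n=1$ and let $\bv u_1=\bv z_1$ be vertical. A slider mass on the hinge axis gives constant forces along every stroke.
\item[e)] \emph{Drifting friction.} Let $n=1$, $\bv g=(g,0,0)$ and $\bv h=(1,0)$. Then $f=-g\ell/(ab)$ is affine in $t$. Hence ``constant'' cannot be replaced with ``affine'' in Definition \ref{def: exciting}.
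\end{itemize}

\section{Discussion}
\label{sec: discussion}

The count in \cite{mayeda} for serial revolute arms is $7n-4n_0-2\delta$. Comparison with Eq.~\eqref{eqn: count} shows that each cylinder adds nine base parameters, or five among the first $n_0$ segments, or three if it drives a vertical first hinge. The crane of Section \ref{sec: examples} has 16 base parameters, against 6 with massless cylinders. The modelling choice of \cite{petrovic} thus captures terms that no retuning of the links can reproduce exactly.

A planar manipulator without prismatic segments, moving in a vertical plane, has $8n$ base parameters and $n$ unknown friction forces. Each instant supplies $n$ equations. The nine instants in Theorem \ref{thm: stroke} are therefore the least possible for this class.

The results concern exact identifiability, and no bound on the sensitivity to noise is proved. The inertial terms scale with $\lambda^2$, so slow strokes make Eq.~\eqref{eqn: linear system} ill-conditioned, as do short ones. How accurately the smaller cylinder parameters can be measured on a real machine is an experimental question that is not addressed here. It is also left open whether $E$ is ever non-empty, and whether Theorem \ref{thm: stroke} needs Assumption \ref{ass: geometry}c.

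\section{Conclusions}
\label{sec: conclusions}

Piston acceleration is not needed to identify a parallel--serial hydraulic manipulator that satisfies Assumptions \ref{ass: model} and \ref{ass: geometry}. With exact data, one non-resonant stroke determines all base parameters in the planar case. In the spatial case, it does so at all but finitely many speeds, and any two different speeds on the same line suffice.

The same analysis gives the size of the smallest linear parametrisation of the model. It also replaces the persistent excitation hypothesis for the base parameters in adaptive VDC with a condition on one constant-speed phase of the reference.

\appendix

\section{Proof of Lemma \ref{lem: torque}}
\label{app: torque}

Consider a body that is turned through an angle $\psi$ relative to the parent, with a pin at $S$. Its points are $\bv r=\bv r_S+\bv\varrho+\zeta\bv z$, where $\bv\varrho=\Rot_\psi\bv\rho$ and $(\bv\rho,\zeta)$ are constant body coordinates. Its angular velocity is $\bv\omega+\dot\psi\bv z$, so
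\[
\bv\varrho\wedge\ddot{\bv\varrho}=|\bv\rho|^2(\ddot\psi+\bv z\cdot\dot{\bv\omega})+(\bv\varrho\wedge\bv\omega)(\bv\varrho\cdot\bv\omega).
\]
Since $\dot{\bv z}=\bv\omega\times\bv z$, the last product equals $-(\bv\varrho\cdot\dot{\bv z})(\bv\varrho\wedge\dot{\bv z})=-\frac12\Rot_{2\psi}\bv\rho^{[2]}\wedge\dot{\bv z}^{[2]}$. Hence
\begin{equation}
\int\bv\varrho\wedge(\ddot{\bv r}-\bv g)\,\mathrm dm
=J_S(\ddot\psi+\bv z\cdot\dot{\bv\omega})+\Rot_\psi\bv h_S\wedge\bv A_S+\Rot_\psi\bv p_S\wedge\ddot{\bv z}+\Rot_{2\psi}\bv d_S\wedge\dot{\bv z}^{[2]},
\label{eqn: moment}
\end{equation}
where
\[
J_S=\int|\bv\rho|^2\,\mathrm dm,\qquad \bv h_S=\int\bv\rho\,\mathrm dm,\qquad
\bv p_S=\int\zeta\bv\rho\,\mathrm dm,\qquad \bv d_S=-\frac12\int\bv\rho^{[2]}\,\mathrm dm .
\]

The pair $(S,\psi)$ is $(O,q)$ for the boom, $(P,\phi)$ for the barrel and $(Q,\phi)$ for the rod. For these bodies, $\partial\bv r/\partial q$ equals
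\[
\bv z\times\bv\varrho,\qquad \phi_q\,\bv z\times\bv\varrho,\qquad \phi_q\,\bv z\times\bv\varrho+\bv z\times\bv\varrho_Q,
\]
respectively. By Eq.~\eqref{eqn: dalembert}, $\ell_qf$ is the sum of the three moments \eqref{eqn: moment}, with weights $1,\phi_q,\phi_q$, and of the rod terms
\[
\bv\varrho_Q\wedge\int(\bv A_Q+\zeta\ddot{\bv z})\,\mathrm dm+\bv\varrho_Q\wedge\frac{\mathrm d^2}{\mathrm dt^2}(\Rot_\phi\bv h_Q).
\]
The first of these is what the mass of the rod would contribute if it were projected onto the pin axis at $Q$ and attached to the boom. Let $J,\bv h,\bv p,\bv d$ be the moments of the boom with this addition, and put
\[
I=J_P+J_Q,\qquad \bv w=\bv h_Q,\qquad \bv h'=\bv h_P,\qquad \bv p'=\bv p_P+\bv p_Q,\qquad \bv d'=\bv d_P+\bv d_Q .
\]
This gives Eqs.~\eqref{eqn: torque} and \eqref{eqn: tau}. The 16 numbers can be given arbitrary values by choosing the moments of the rod, the barrel and the boom in turn. \qed

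\section{Proof of Theorem \ref{thm: stroke}}
\label{app: stroke}

Most of the proof establishes the following property of a non-resonant stroke:
\begin{itemize}
\item[(P)] If the force of the last actuator has a constant value $f_0$ along the stroke, then it vanishes on every motion.
\end{itemize}
Symbols without an index refer to revolute segment $n$. If $n_c>0$, let $k$ be the largest index for which $\bv z_k$ is not parallel to $\bv z_{k+1}$, and put $\bv e=\bv z_k\times\bv z$. Since $\bv z=\pm\bv z_{k+1}$, this is a plane vector, and $\bv e\cdot\bv e$ is a positive constant.

\subsection{Continuation around the dead centres}

Along the stroke, $c_j$ is a quadratic polynomial in $t$. The polynomial $y_j^2=1-c_j^2$ has four simple zeros, namely the dead-centre times of segment $j$. Also,
\begin{equation}
\dot q_j=-\frac{\dot c_j}{y_j},\qquad y_j\ddot q_j=-\ddot c_j-c_j\dot q_j^2,
\label{eqn: rates}
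\end{equation}
and $\dot c_j$ vanishes only at the zero-length time. The position of a point on a boom or a slider is a polynomial in $t$ and the $y_j$. Its derivatives are polynomials in $t$ and the $y_j^{\pm1}$. For the last barrel and rod, powers of $1/\ell$ appear too.

An identity between such expressions persists under analytic continuation in $t$. By non-resonance, a small circuit around a dead-centre time of segment $j$ reverses $y_j$ and no other root. Consequently, \emph{an identity valid along the stroke holds at complex times and for all $2^n$ choices of the square roots $y_j$.} The parameters remain real, and the products $\cdot$, $\times$ and $\wedge$ are extended bilinearly. For complex plane vectors,
\begin{equation}
\bv\xi\cdot\bv\eta=\bv\xi\wedge\bv\eta=0\ \text{ and }\ \bv\xi\cdot\bv\xi\neq0\quad\Longrightarrow\quad\bv\eta=\bv 0 .
\label{eqn: fact}
\end{equation}

Let $t^*$ be a dead-centre time of segment $j$. Near $t^*$, any fixed choice of the other roots is holomorphic and non-zero, and $\ell\neq0$.

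\begin{lem}
\label{lem: pole}
Let $U$ and $W$ be holomorphic in $t$ near $t^*$. If $U\ddot q_j+W\dot q_j^2=O(1/y_j)$ as $t\to t^*$, for both signs of $y_j$, then $U(t^*)=W(t^*)=0$.
\end{lem}

\begin{proof}
The first term is odd in $y_j$ and the second is even, so each is $O(1/y_j)$. By Eq.~\eqref{eqn: rates}, $y_j^3\ddot q_j$ and $y_j^2\dot q_j^2$ have non-zero limits.
\end{proof}

Let $\bv\xi$ be a vector whose components in the frame of boom $j$ are holomorphic in $t$ near $t^*$. The angular velocity of that boom is $\dot q_j\bv z_j$ plus that of its parent, which does not involve $y_j$. Therefore
\begin{equation}
\dot{\bv\xi}=\dot q_j\,\bv z_j\times\bv\xi+O(1),\qquad
\ddot{\bv\xi}=\ddot q_j\,\bv z_j\times\bv\xi+\dot q_j^2\,\bv z_j\times(\bv z_j\times\bv\xi)+O(1/y_j).
\label{eqn: expansion}
\end{equation}
In the frame of any link beyond hinge $j$, the displayed coefficients are holomorphic in $t$. The acceleration of $O_j$ and the derivatives of $\bv z_j$ stay bounded.

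Finally, Eq.~\eqref{eqn: closure} gives, for plane vectors $\bv\xi$ and $\bv\xi'$,
\begin{equation}
\Rot_q\bv\xi\wedge\bv X+\phi_q\Rot_\phi\bv\xi'\wedge\bv X'
=(c\,\bv\xi\wedge\bv X+\gamma\,\bv\xi'\wedge\bv X')-y\,(\bv\xi\cdot\bv X+\alpha\,\bv\xi'\cdot\bv X'),
\label{eqn: split}
\end{equation}
where
\begin{equation}
\alpha=\frac{b(\ell^2-\Delta)}{2\ell^3},\qquad \gamma=\frac{\ell^4-\Delta^2}{4a\ell^3},\qquad \gamma-c\alpha=\frac ab\,\alpha .
\label{eqn: alpha}
\end{equation}
If $\bv X$ and $\bv X'$ do not involve $y$ and the left side of Eq.~\eqref{eqn: split} vanishes for both signs of $y\neq0$, then both brackets vanish.

\subsection{The last segment is revolute}

\begin{lem}
\label{lem: own}
If $f=f_0$ along the stroke, then $J=I=0$ and $\bv w=\bv 0$.
\end{lem}

\begin{proof}
Put $M=\int|\partial\bv r/\partial q|^2\,\mathrm dm$. By Eq.~\eqref{eqn: dalembert}, $\ell_qf$ equals $M\ddot q+\frac12M_q\dot q^2$ plus terms of degree at most one in $\dot q$, whose coefficients are bounded at the dead-centre times of segment $n$. Appendix \ref{app: torque} and Eq.~\eqref{eqn: closure} give
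\[
M=J+I\phi_q^2+2\phi_q\,\bv\varrho_Q\cdot\Rot_\phi\bv w=M_0+yM_1,
\]
with
\[
M_0=J+(I+2w_1\ell)\phi_q^2,\qquad M_1=\frac{2abw_2\phi_q}{\ell}.
\]
At these times, $\ell_q=O(y)$, so $M_q=cM_1+O(y)$. With Eq.~\eqref{eqn: rates}, this yields
\[
\ell_qf=M_0\ddot q-\tfrac12cM_1\dot q^2+O(1/y).
\]
The left side is bounded. By Lemma \ref{lem: pole}, $M_0=M_1=0$ at $\ell=\pm(a+\epsilon b)$, $\epsilon=\pm1$, where $\phi_q=b/(b+\epsilon a)\neq0$. Thus $w_2=0$, and comparison of $\ell$ with $-\ell$ gives $w_1=0$. The remaining equations $J+Ib^2/(a\pm b)^2=0$ force $J=I=0$.
\end{proof}

What remains of $f=f_0$ is the identity
\begin{equation}
\tau=f_0\,\ell_q .
\label{eqn: identity}
\end{equation}

\begin{lem}
\label{lem: parallel}
If $n\geqslant2$, $\bv z_{n-1}$ is parallel to $\bv z$, and Eq.~\eqref{eqn: identity} holds, then $\bv h=\bv h'=\bv 0$.
\end{lem}

\begin{proof}
Let $\bv X$ and $\bv X'$ be the plane parts of the vectors from $O_{n-1}$ to $O$ and to $P$. In the parent frame, they are real and affine in $t$. By Assumption \ref{ass: geometry}b and c, neither vanishes identically, so each vanishes at most once.

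At a dead-centre time of segment $n-1$, the vectors $\dot{\bv z}$ and $\ddot{\bv z}$ are bounded, and Eq.~\eqref{eqn: expansion} gives
\[
\bv A_O=\pm\ddot q_{n-1}\,\bv z\times\bv X-\dot q_{n-1}^2\bv X+O(1/y_{n-1}).
\]
The same holds for $\bv A_P$ and $\bv X'$. By Lemma \ref{lem: pole}, both brackets in Eq.~\eqref{eqn: split}, with $(\bv\xi,\bv\xi')=(\bv h,\bv h')$, vanish for $(\bv X,\bv X')$ and also for $(\bv z\times\bv X,\bv z\times\bv X')$.

Now $\bv h\cdot(\bv z\times\bv X)=-\bv h\wedge\bv X$ and $\bv h\wedge(\bv z\times\bv X)=\bv h\cdot\bv X$. Hence both pairs $(\bv h\cdot\bv X,\,\bv h'\cdot\bv X')$ and $(\bv h\wedge\bv X,\,\bv h'\wedge\bv X')$ lie in the kernel of
\[
\begin{pmatrix}1&\alpha\\ c&\gamma\end{pmatrix}.
\]
By Eq.~\eqref{eqn: alpha}, this matrix is singular at no more than two of the four times. At two other times, $|\bv h||\bv X|=|\bv h'||\bv X'|=0$, which proves the claim.
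\end{proof}

The \emph{reduced identity} is Eq.~\eqref{eqn: identity} with both $\bv A_O$ and $\bv A_P$ replaced by $-\bv g$.

\begin{lem}
\label{lem: spatial}
If $n_c>0$ and the reduced identity holds along the stroke, then $\bv d'=\bv p=\bv p'=\bv d=\bv 0$.
\end{lem}

\begin{proof}
\emph{Step 1: $\bv d'=\bv 0$.} Let $t_0$ be the zero-length time of segment $n$. All roots $y_j$ are holomorphic and non-zero there, and
\[
\ell^4\phi_q\cos2\phi\to-\frac{\Delta^3}{4a^2},\qquad \ell^4\phi_q\sin2\phi\to-\frac{b\Delta^2y}{2a}.
\]
The terms without $\bv d'$ have poles of order at most three. Using both signs of $y$ gives $\bv d'\wedge\dot{\bv z}^{[2]}=\bv d'\cdot\dot{\bv z}^{[2]}=0$ at $t_0$.

Suppose that $\bv d'\neq\bv 0$. By Eq.~\eqref{eqn: fact}, $\dot{\bv z}^{[2]}=\bv 0$, and so $\dot{\bv z}=\bv 0$ at $t_0$ for every choice of roots. On the other hand,
\[
\dot{\bv z}=\sum_{i\leqslant k}\dot q_i\,\bv z_i\times\bv z .
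\]
In the parent frame, $\bv z_i$ involves only $q_{i+1},\dots,q_{n-1}$, so the $i$-th term is odd in $y_i$. Averaging over the signs of $y_1,\dots,y_{k-1}$ leaves $\dot q_k\bv e=\bv 0$. This is impossible, because $\bv e\cdot\bv e\neq0$ and $t_0$ is not the zero-length time of segment $k$.

\emph{Step 2: $\bv p=\bv p'=\bv 0$.} Apply Eq.~\eqref{eqn: expansion} to $\bv z$ at the four dead-centre times of segment $k$. By Lemma \ref{lem: pole}, the coefficient of $\ddot q_k$ in the reduced identity vanishes. By Eq.~\eqref{eqn: split},
\begin{equation}
(\bv p+\alpha\bv p')\cdot\bv e=0,\qquad (c\bv p+\gamma\bv p')\wedge\bv e=0
\label{eqn: pp}
\end{equation}
at four distinct, real, non-zero values of $\ell$.

Suppose first that $k=n-1$, so that $\bv e$ is real and constant. After multiplication by $\ell^3$, the first equation has degree at most three in $\ell$. It follows that $\bv p\cdot\bv e=\bv p'\cdot\bv e=0$. The second equation reads
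\[
2\ell^3(\ell^2-\Sigma)\,\bv p\wedge\bv e+b(\ell^4-\Delta^2)\,\bv p'\wedge\bv e=0 .
\]
If exactly one wedge product is non-zero, there are only two non-zero real roots. If both are non-zero, the equation has the form
\[
\ell^5+\kappa\ell^4-\Sigma\ell^3-\kappa\Delta^2=0,
\]
where $\kappa>0$ after replacing $\ell$ with $-\ell$ if necessary. By Descartes' rule of signs, it has one positive root and at most two negative roots. Hence both wedge products vanish, and $\bv p=\bv p'=\bv 0$.

Suppose next that $k<n-1$. Choose one of the four times at which $c_{n-1}\neq0$. The vector $\bv e$ depends on $q_{n-1}$ through a rotation about $\bv z$. The two signs of $y_{n-1}$ therefore give two values of $\bv e$ whose wedge product is $\pm2c_{n-1}y_{n-1}\,\bv e\cdot\bv e\neq0$. So Eq.~\eqref{eqn: pp} gives $\bv p+\alpha\bv p'=c\bv p+\gamma\bv p'=\bv 0$. By Eq.~\eqref{eqn: alpha}, $\alpha\bv p'=\bv 0$, and hence $\bv p=\bv 0$. The product $\alpha\gamma$ has only two real zeros. At one of the four times where it is non-zero, Eqs.~\eqref{eqn: pp} and \eqref{eqn: fact} give $\bv p'=\bv 0$.

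\emph{Step 3: $\bv d=\bv 0$.} At the same four times, the coefficient of $\dot q_k^2$ is now $\Rot_{2q}\bv d\wedge\bv e^{[2]}$. It vanishes for both signs of $y$, so
\[
(2c^2-1)\,\bv d\wedge\bv e^{[2]}=0,\qquad c\;\bv d\cdot\bv e^{[2]}=0 .
\]
Since $\bv e^{[2]}\cdot\bv e^{[2]}=(\bv e\cdot\bv e)^2\neq0$, it suffices to show that $c(2c^2-1)$ does not vanish at all four times.

Suppose that it does, and let $l_1<l_2<l_3<l_4$ be the four values of $\ell$. Their squares belong to the arithmetic progression
\[
\Sigma-\sqrt2\,ab,\qquad\Sigma,\qquad\Sigma+\sqrt2\,ab .
\]
As $\Sigma\geqslant2ab$, the ratio of any two $|l_i|$ is at most $1+\sqrt2<3$. The four times are symmetric about the zero-length time of segment $k$, at which $\ell\neq0$. After changing all signs if necessary, $l_1+l_4=l_2+l_3>0$.

Two of the four squares coincide, which forces $l_1=-l_2$ or $l_1=-l_3$. If $l_2>0$, then $l_4=l_2+l_3-l_1>3l_2$, a contradiction. If $l_2<0$, then $l_1=-l_3$, and $|l_2|<l_3<l_4$ is an arithmetic progression. Its squares would be the three-term progression above, which contradicts the strict convexity of the square.
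\end{proof}

\begin{lem}
\label{lem: gravity}
Let $\bv A$ be the plane part of $-\bv g$. If $\Rot_q\bv h\wedge\bv A+\phi_q\Rot_\phi\bv h'\wedge\bv A=f_0\ell_q$ along the stroke, then either $\bv h=\bv h'=\bv 0$, or $\bv A=\bv 0$ along the whole stroke.
\end{lem}

\begin{proof}
Separating the even and odd parts in $y$ gives
\[
(c\bv h+\gamma\bv h')\wedge\bv A=0,\qquad(\bv h+\alpha\bv h')\cdot\bv A=\frac{f_0ab}{\ell}.
\]
Let $(\bv h,\bv h')\neq(\bv 0,\bv 0)$, and put $D=(\bv h+\alpha\bv h')\cdot(c\bv h+\gamma\bv h')$. If $\bv h\neq\bv 0$, then $D\sim c|\bv h|^2$ as $t\to\infty$. Otherwise, $D=\alpha\gamma|\bv h'|^2$. In both cases, $D$ is a non-zero rational function, and
\[
\bv A=\frac{f_0ab}{\ell D}\,(c\bv h+\gamma\bv h').
\]
Thus $\bv A$ is rational in $t$. It has no finite pole, because it is also a polynomial in $t$ and the $y_j$. If $\bv h\neq\bv 0$, it tends to zero at infinity and so vanishes identically. If $\bv h=\bv 0$, it equals $f_0ab\,\bv h'/(\ell\alpha|\bv h'|^2)$, which has poles at $\ell^2=\Delta$ unless $f_0=0$.
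\end{proof}

Property (P) now follows in three cases. Lemma \ref{lem: own} applies in each of them, at every speed.

\emph{Case 1: $n=1$.} The parent is fixed, so $\bv A_O=\bv A_P=-\bv g$ and $\dot{\bv z}=\ddot{\bv z}=\bv 0$ on every motion. By Lemma \ref{lem: gravity}, either $\bv h=\bv h'=\bv 0$ or $\bv z$ is parallel to $\bv g$. In both cases, $\tau$ vanishes on every motion.

\emph{Case 2: $\bv z_{n-1}$ is parallel to $\bv z$.} By Lemma \ref{lem: parallel}, $\bv h=\bv h'=\bv 0$. If $n_c=0$, then $\bv z$ is constant, and $\tau$ vanishes on every motion. Otherwise, Eq.~\eqref{eqn: identity} coincides with the reduced identity, and Lemma \ref{lem: spatial} shows that the remaining parameters vanish.

\emph{Case 3: $\bv z_{n-1}$ is not parallel to $\bv z$.} Run the stroke with velocity $\lambda\bv v$, and put $\mu=\lambda^2$. At the point $\bv x^0+t\bv v$, the quantities $\bv A_S$, $\ddot{\bv z}$ and $\dot{\bv z}^{[2]}$ become
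\[
-\bv g+\mu\ddot{\bv r}_S,\qquad\mu\ddot{\bv z},\qquad\mu\dot{\bv z}^{[2]},
\]
where the derivatives are those for $\lambda=1$. Equation \eqref{eqn: identity} is then a linear relation between 13 functions of $t$, with the real coefficients
\[
\bv h,\quad\bv h',\quad\mu\bv p,\quad\mu\bv p',\quad\mu\bv d,\quad\mu\bv d',\quad f_0 .
\]
Four of these functions are affine in $\mu$, and the other nine do not depend on $\mu$.

At $\mu=0$, a relation between the 13 functions is a reduced identity. The alternative $\bv A\equiv\bv 0$ in Lemma \ref{lem: gravity} would make $\bv z=\pm\bv g/|\bv g|$ constant, contrary to $\dot{\bv z}=\dot q_k\bv e+O(1)$ at a dead-centre time of segment $k$. Lemmas \ref{lem: spatial} and \ref{lem: gravity} therefore show that the six vector coefficients vanish, and then $f_0=0$ too.

So the functions are linearly independent at $\mu=0$. Choose 13 points at which their values have a non-zero determinant. As a function of $\mu$, this determinant is a non-zero polynomial of degree at most four. Outside at most four values of $|\lambda|$, all 16 parameters vanish, and (P) holds. By analyticity, this conclusion does not depend on which part of the line is traversed.

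\subsection{The last segment is prismatic}

Let $m$ be the mass of the slider and $\bv\sigma$ its first moment about $O$. In the boom frame, $\bv\sigma=\bv\sigma_0+mx_N\bv u$ with $\bv\sigma_0$ constant. By Eq.~\eqref{eqn: dalembert},
\begin{equation}
f=\bv u\cdot(m\bv A_O+\ddot{\bv\sigma}).
\label{eqn: slider}
\end{equation}
Let $\perp$ mark plane parts. At the four dead-centre times of segment $n$, Eq.~\eqref{eqn: expansion} and Lemma \ref{lem: pole} give $\bv u^\perp\wedge\bv\sigma^\perp=\bv u^\perp\cdot\bv\sigma^\perp=0$. Since $\bv u^\perp\neq\bv 0$, the affine function $\bv\sigma^\perp$ vanishes four times. Hence $m=0$ and $\bv\sigma=\eta\bv z$ for a constant $\eta$, so that $f=\eta\,\bv u\cdot\ddot{\bv z}$.

If $n_c=0$, this vanishes on every motion. Otherwise, write $\bv u^\perp=\Rot_q\bv u_0$ in the parent frame, with $\bv u_0$ constant. At the dead-centre times of segment $k$, the coefficient of $\ddot q_k$ is
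\[
\eta\,(c\,\bv u_0\cdot\bv e+y\,\bv u_0\wedge\bv e),
\]
and it vanishes for both signs of $y$. At one of these times, $c\neq0$, and Eq.~\eqref{eqn: fact} gives $\eta=0$. Thus (P) holds at every speed.

\subsection{Induction from the tip to the base}

\begin{lem}
\label{lem: lock}
If $f_N$ vanishes on every motion, then $f_1,\dots,f_{N-1}$ are the forces of the manipulator without its last segment, for a parameter vector that is changed only in the new last link.
\end{lem}

\begin{proof}
With $V$ denoting the potential energy,
\[
f_N=\sum_iH_{Ni}\ddot x_i+\sum_{i,l}\left(\partial_lH_{Ni}-\tfrac12\partial_NH_{il}\right)\dot x_i\dot x_l+\partial_NV .
\]
If this vanishes identically, then $H_{Ni}=0$, $\partial_NH_{il}=0$ and $\partial_NV=0$. The Lagrangian is therefore unchanged when the last actuator is locked in any position. The locked bodies can be merged with the link that carries them.
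\end{proof}

Every truncation of the manipulator satisfies the assumptions, and its stroke is non-resonant. Let $E$ collect the values of $|\lambda|$ excluded in Case 3 for all truncations. There are at most $4n_c$ of them.

Let $|\lambda|\notin E$, and let all forces be constant along the stroke. By (P), the last force vanishes on every motion. Lemma \ref{lem: lock} removes the last segment without changing the other forces, and the argument repeats. Hence $\bv\theta\in\Nul$, which proves part a).

For part b), consider for each truncation the space of functions of $t$ spanned by the constants and by its possible last forces. By Lemma \ref{lem: torque} and Eq.~\eqref{eqn: slider}, this space has dimension at most 17. If $n_c=0$, then $\bv p,\bv p',\bv d,\bv d'$ do not appear, and the dimension is at most 9.

The determinant of a basis, evaluated at as many instants as the dimension, is a non-zero analytic function of those instants. For almost every choice of instants, evaluation is therefore injective on all these spaces. At each stage of the induction, a last force that is constant at the chosen instants is then constant along the stroke, and the same proof applies. \qed

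\section{Proof of Theorem \ref{thm: count}}
\label{app: count}

Let $\mathcal Y_i$ be the space of the maps $\Y\bv\theta$ for the manipulator truncated after actuator $i$, and let $\mathcal Z_i$ be the space of their last components. The kernel of the projection $\mathcal Y_i\to\mathcal Z_i$ is $\mathcal Y_{i-1}$. One inclusion is Lemma \ref{lem: lock}, and the other follows by giving zero parameters to the last segment. The number of base parameters is thus
\[
\dim\mathcal Y_N=\sum_i\dim\mathcal Z_i .
\]

A force that vanishes on every motion vanishes along a non-resonant stroke with $|\lambda|\notin E$. In each row of Table \ref{tab: count}, the last force depends only on the listed parameters, these can be chosen freely, and Appendix \ref{app: stroke} shows that they all vanish if the force does. Summing the last column gives Eq.~\eqref{eqn: count}.

\begin{table}[h]
\centering
\caption{Parameters that enter the last force.}
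\label{tab: count}
\begin{tabular}{llc}
\toprule
Last segment & Parameters & $\dim\mathcal Z_i$\\
\midrule
revolute, $j=1$ and $\delta=1$ & $J,I,\bv w$ & 4\\
revolute, any other $j\leqslant n_0$ & $J,I,\bv w,\bv h,\bv h'$ & 8\\
revolute, $j>n_0$ & all of Lemma \ref{lem: torque} & 16\\
prismatic, $j\leqslant n_0$ & $m,\bv\sigma_0^\perp$ & 3\\
prismatic, $j>n_0$ & $m,\bv\sigma_0$ & 4\\
\bottomrule
\end{tabular}
\end{table}

Now let $\bv\theta\in\Nul$. Removing segments by Lemma \ref{lem: lock} never changes the barrel or the rod of a remaining revolute segment. Lemma \ref{lem: own} therefore gives $I=0$ for each of them. Two parameter vectors with different values of some $I$ do not differ by an element of $\Nul$, which is the last assertion. \qed

\section{Proof of Theorem \ref{thm: adaptive}}
\label{app: adaptive}

The tracking part is the standard argument of \cite{slotine}, \cite{zhu} and \cite{petrovic}. Put $\tilde{\bv\theta}=\bv\theta-\hat{\bv\theta}$ and $\tilde{\bv\vartheta}=\bv\vartheta-\hat{\bv\vartheta}$. Equations \eqref{eqn: measured} and \eqref{eqn: control} give
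\begin{equation}
\mathbf H\dot{\bv s}+(\mathbf C+\mathbf K)\bv s+\bv f_f(\dot{\bv x}_r)-\bv f_f(\dot{\bv x})
=\Y_r\tilde{\bv\theta}+\Y_f(\dot{\bv x}_r)\tilde{\bv\vartheta}+\tilde{\bv f}.
\label{eqn: error}
\end{equation}
Consider the accompanying function
\[
\nu=\frac12\bv s^T\mathbf H\bv s+\sum_i\frac{\tilde f_i^2}{2\beta k_{xi}}
+\frac12\tilde{\bv\theta}^T\mathbf\Gamma^{-1}\tilde{\bv\theta}
+\frac12\tilde{\bv\vartheta}^T\mathbf\Gamma_f^{-1}\tilde{\bv\vartheta}.
\]
Equations \eqref{eqn: control}, \eqref{eqn: valve} and \eqref{eqn: error}, together with the monotonicity of the friction, give
\[
\dot\nu\leqslant-\bv s^T\mathbf K\bv s-\sum_i\frac{k_{fi}}{k_{xi}}\tilde f_i^2 .
\]
The estimates are thus bounded, and $\bv s,\tilde{\bv f}\in L_2\cap L_\infty$. Then $\dot{\bv x}_r$, $\dot{\bv x}$ and $\ddot{\bv x}_r$ are bounded, and so are $\dot{\bv s}$ and $\dot{\tilde{\bv f}}$. A function in $L_2$ with a bounded derivative tends to zero \cite{tao}. Hence $\bv s$ and $\tilde{\bv f}$ tend to zero, and with them $\bv x_d-\bv x$, $\dot{\bv x}_d-\dot{\bv x}$, $\ddot{\bv x}_d-\ddot{\bv x}_r$ and the derivatives of the estimates. Equation \eqref{eqn: error} becomes
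\begin{equation}
\frac{\mathrm d}{\mathrm dt}(\mathbf H\bv s)=\Y(\bv x_d,\dot{\bv x}_d,\ddot{\bv x}_d)\tilde{\bv\theta}+\Y_f(\dot{\bv x}_d)\tilde{\bv\vartheta}+o(1).
\label{eqn: limit}
\end{equation}

Let $T$ be the period, and let the stroke occupy $[t_1,t_2]$, with velocity $\bv v$. Take any sequence of integers $l\to\infty$ along which $(\tilde{\bv\theta},\tilde{\bv\vartheta})(lT)$ converges, and call the limit $(\bv\theta_*,\bv\vartheta_*)$. Integrating Eq.~\eqref{eqn: limit} over $[lT+t_1,\,lT+t]$ and passing to the limit gives
\[
\int_{t_1}^{t}\left(\Y(\bv x_d(t'),\bv v,\bv 0)\bv\theta_*+\Y_f(\bv v)\bv\vartheta_*\right)\mathrm dt'=\bv 0
\qquad\text{for all } t\in[t_1,t_2].
\]
So $\Y\bv\theta_*$ is constant along the stroke, and $\bv\theta_*\in\Nul$ by Theorem \ref{thm: stroke}. Since the estimates are bounded, the distance from $\tilde{\bv\theta}(lT)$ to $\Nul$ tends to zero over all integers $l$. Since their derivatives tend to zero, the same holds for $\tilde{\bv\theta}(t)$ as $t\to\infty$. \qed

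\end{document}
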